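\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\title{A Convergence Theory for Over-Parameterized Max-Affine Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-affine regression fits a maximum of affine functions to data. Existing convergence guarantees assume that the model has exactly as many pieces as the ground truth and that every piece starts near its target. We remove both assumptions for Gaussian inputs. Let the teacher have $k$ pieces and the student any number $m\ge k$. We show that if each teacher piece has one student piece nearby, then the student is stationary for the population square loss only if its loss is zero, wherever the other pieces are. Hence gradient flow converges to zero loss from every point below a polynomial threshold that is independent of $m$. The rate is $O(m/t)$, which is tight up to logarithms. When $m$ is exponential in the dimension and the slopes have a small learning rate, the flow converges from random initialization. The teacher pieces are found much faster than the loss decays. If each starts within $\widetilde O(1/m)$ of a student piece, stochastic gradient descent recovers them to accuracy $\epsilon$ from $\mathrm{polylog}(1/\epsilon)$ noiseless samples, and at the parametric rate under label noise. The proofs rest on a reweighted descent direction and on anti-concentration for maxima of Gaussians.
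\end{abstract}

\section{Introduction}

A max-affine function is the maximum of finitely many affine functions, which we call its pieces. These functions are a standard model for convex regression \citep{magnani,hannah,balazs}, and they are the units of maxout networks \citep{goodfellow}. Real phase retrieval is the case of two opposite pieces. They are usually fitted by alternating minimization (AM), gradient descent (GD) or stochastic gradient descent (SGD), on a loss that is neither convex nor smooth.

The theory of these methods is set in a teacher-student model. \citet{ghosh} proved that AM converges linearly from a neighborhood of the teacher, and \citet{kimlee} proved this for GD and SGD. Both results require the student to have exactly as many pieces as the teacher, each starting close to its own target. In applications the number of pieces is unknown, and the obvious remedy is to fit too many.

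Surplus pieces change the problem. The global minimizers form a continuum, the region on which a piece is active can be arbitrarily thin, and the loss has kinks where active pieces coincide. The known conclusions also fail. We show that a single surplus piece can slow GD to a rate of about $1/t$, and that one step of AM can take an arbitrarily small loss to an arbitrarily large one. This leaves a basic question:

\begin{center}
\textit{Do gradient methods learn a max-affine function when the student has more pieces than the teacher?}
\end{center}

We give a positive answer.

\begin{theorem}[Informal]\label{thm:informal}
Fix a teacher with $k$ pieces and Gaussian inputs in $\R^d$. Let the student have $m\ge k$ pieces of bounded initial norm.
\begin{enumerate}
\item Below a polynomial loss threshold that does not depend on $m$, there are no spurious stationary points, and gradient flow converges to zero loss at rate $O(m/t)$.
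\item For every sufficiently large $m$, gradient flow with a small learning rate on the slopes converges to zero loss from random initialization, with high probability.
\item If every teacher piece starts within $\widetilde O(1/m)$ of some student piece, then SGD with label noise of variance $\sigma^2$ brings this distance below $\epsilon$ using $\widetilde O(md+m^2d\sigma^2/\epsilon^2)$ samples.
\end{enumerate}
\end{theorem}

The third statement does not assume a small initial loss. It allows the surplus pieces to dominate the student almost everywhere.

\subsection{Related Work}

\paragraph{Max-affine regression}
The closest results are those of \citet{ghosh} and \citet{kimlee}. Their local theory has been extended to sparse slopes \citep{kanjsparse} and to differences of max-affine functions \citep{kanjlee}, and \citet{kimconvex} analyze a convex program built from an initial estimate. To our knowledge, all of these guarantees take the number of pieces to be correctly specified. In that case the earlier results for AM and GD give faster rates than ours and cover sub-Gaussian inputs. Risk bounds that allow many pieces are known for the empirical risk minimizer \citep{bgs}, but they do not say how to find it.

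\paragraph{Over-parameterized two-layer networks}
For students that are sums of neurons with nonnegative weights, \citet{zgj} proved local convergence below a width-independent loss threshold. Our gradient lower bound uses their two-step scheme: first show that small loss puts a student unit near every teacher unit, then exhibit a descent direction for which part of the cross term has a favorable sign. Their estimates use the additive structure and the smoothness of the model, and a maximum has neither. \citet{xudu} showed that over-parameterization makes the convergence of GD polynomial for a single ReLU teacher. Global convergence has been studied through infinite-width limits \citep{chizatbach} and through separated learning rates \citep{marion}. We use the latter device in Theorem~\ref{thm:global}.

\paragraph{Over-specified mixtures}
Fitting too many Gaussian components slows the EM algorithm and makes parameter estimation slower than the parametric rate \citep{dwivedi}. It can also give global convergence \citep{zxfd}. In our setting the loss slows down, while the true pieces are still estimated at the parametric rate.

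\subsection{Outline}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:main} states the results. Section~\ref{sec:over} gives two examples that separate $m>k$ from $m=k$. Section~\ref{sec:overview} states the main lemmas and explains how they fit together. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Teacher and student}
Let $x\sim N(0,I_d)$ and $\xi=(x,1)$, so that $\E[\xi\xi^\top]=I_{d+1}$.

\begin{definition}[Teacher-student setup]
The teacher has pieces $\beta_i=(w_i^*,b_i^*)\in\R^{d+1}$ for $i\in[k]$, where $k\ge2$. The student has pieces $\theta_j=(w_j,b_j)$ for $j\in[m]$, where $m\ge k$. The outputs, the residual and the loss are
\[
f^*=\max_{i}\ip{\beta_i}{\xi},\qquad f=\max_{j}\ip{\theta_j}{\xi},\qquad R=f-f^*,\qquad L(\theta)=\tfrac12\E[R^2].
\]
\end{definition}

The \emph{cell} of a piece is the set of inputs on which it attains the maximum. We write $I=I(x)$ for the active teacher piece.

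\paragraph{Gradients}
A \emph{selector} is a random index $J$, jointly distributed with $x$, such that $f=\ip{\theta_J}{\xi}$ almost surely. It defines $g=(g_1,\dots,g_m)$ by
\[
g_j=\E[R\,\xi\,\ind_{J=j}].
\]
Let $\mathcal G(\theta)$ be the set of all such $g$. It equals $\{\nabla L(\theta)\}$ when the student pieces are distinct, and it always contains the Clarke subdifferential. We call $\theta$ \emph{stationary} if $0\in\mathcal G(\theta)$. Every local minimum is stationary.

A \emph{gradient flow} is an absolutely continuous solution of $\dot\theta\in-\mathcal G(\theta)$. Solutions exist for all time (Appendix~\ref{app:calculus}), and our upper bounds hold for all of them. GD is the iteration $\theta^{(t+1)}=\theta^{(t)}-\eta g$, with any $g\in\mathcal G(\theta^{(t)})$.

\paragraph{Assumptions}
The following two assumptions are in force throughout. Every non-affine max-affine function satisfies them, for some values of the parameters, once its redundant pieces are deleted.

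\begin{assumption}[Cell mass]
$\Prob(I=i)\ge\pi_0>0$ for every $i\in[k]$.
\end{assumption}

\begin{assumption}[Separation]
$0<\Delta\le\norm{\beta_i-\beta_{i'}}\le D$ whenever $i\ne i'$.
\end{assumption}

\paragraph{Notations}
We write $C$ and $c$ for sufficiently large and sufficiently small positive absolute constants, whose values may change between occurrences. Let $z_\pm=\max\{\pm z,0\}$. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors. Put
\[
\delta(\theta)=\max_i\min_j\norm{\theta_j-\beta_i},\qquad r_j=\min_i\norm{\theta_j-\beta_i},\qquad M(\theta)=m+\sum_j\frac{r_j^2}{D^2}.
\]
A small $\delta$ constrains only $k$ of the student pieces. In statements about algorithms, $M$ is evaluated at the initial point. It is $O(m)$ when the initial pieces lie within $O(D)$ of the teacher.

Let $\Lambda=\min\{d,\log(2m)\}$. For $0<s\le D$ define
\begin{equation}\label{eq:params}
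\ell(s)=1+\log\frac Ds,\qquad
\kappa(s)=\frac{C_0\,k\,\Lambda^{9/2}\,\ell(s)^2}{\pi_0^3}\cdot\frac s\Delta,\qquad
\epsilon_0(s)=\frac{c_0\,\pi_0^3\,s^2}{\Lambda^2}.
\end{equation}
The absolute constants $C_0\ge4$ and $c_0\le1$ are fixed in the proofs of Lemmas~\ref{lem:descent} and~\ref{lem:close}. We call $s$ \emph{admissible} if $\kappa(s)\le1$. This implies $s\le\Delta/4$. We omit the argument $s$ when it is clear.

\section{Main Results}\label{sec:main}

\subsection{Gradient Lower Bound}

\begin{theorem}[Gradient Lower Bound]\label{thm:gradient}
Let $s$ be admissible. Suppose that $\delta(\theta)\le s$, which holds in particular if $L(\theta)\le\epsilon_0$. Then every $g\in\mathcal G(\theta)$ satisfies
\[
\sum_{j=1}^m\norm{g_j}\ \ge\ \frac{L(\theta)}{\max\{D^2/s,\ \max_j r_j\}}.
\]
In particular, if $\theta$ is stationary then $f=f^*$.
\end{theorem}

One can take $s=\widetilde\Theta(\pi_0^3\Delta/(k\Lambda^{9/2}))$, which gives
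\[
\epsilon_0=\widetilde\Theta\left(\frac{\pi_0^9\Delta^2}{k^2\Lambda^{11}}\right).
\]
Since $\Lambda\le d$, this threshold has a polynomial lower bound that is independent of $m$. Since $\Lambda\le\log(2m)$, it also has a lower bound that is independent of $d$ and loses only a polylogarithmic factor in $m$.

\subsection{Local Convergence}

\begin{theorem}[Gradient Flow]\label{thm:flow}
Let $s$ be admissible and $L(\theta(0))\le\epsilon_0$. Then every gradient flow satisfies
\[
L(\theta(t))\le\frac{\ell MD^2}{t}\qquad\text{for all }t>0.
\]
\end{theorem}

Claim~\ref{claim:slow} shows that the dependence on both $m$ and $t$ is optimal up to logarithms. The next theorem allows a constant step size, although $L$ is not smooth. It needs a smaller radius, but it does not need a small initial loss.

\begin{theorem}[Gradient Descent]\label{thm:gd}
Let $s$ satisfy $\kappa\ell M\le1/2$, and suppose that $\delta(\theta^{(0)})\le s/(2\sqrt k)$. Then GD with any step size $0<\eta\le1/2$ satisfies
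\[
\sum_{t=0}^\infty L(\theta^{(t)})\le\frac{\ell MD^2}{\eta}.
\]
In particular, $L(\theta^{(t)})\to0$ and $\delta(\theta^{(t)})\to0$.
\end{theorem}

The permitted radius is $\widetilde\Theta(\pi_0^3\Delta/(k^{3/2}M))$.

\subsection{Random Initialization}

Because the threshold does not vanish as $m$ grows, a wide student can reach it from a random start. We give the slopes a learning rate $\mu\in[0,1]$. Writing $g_j=(g_j^w,g_j^b)$, the dynamics are
\begin{equation}\label{eq:twoscale}
\dot w_j=-\mu g_j^w,\qquad \dot b_j=-g_j^b,\qquad g\in\mathcal G(\theta).
\end{equation}

\begin{theorem}[Global Convergence]\label{thm:global}
Let $s$ be admissible and $\max_i\norm{\beta_i}\le B$. Let $E\subseteq\R^d$ be a subspace of dimension $d_0\ge1$ that is within distance $\rho=2Bm^{-1/(2d_0)}$ of every $w_i^*$. Suppose that
\[
m\ge\left(Cd_0B^8/\epsilon_0^4\right)^{2d_0},\qquad 0\le\mu\le m^{-4}.
\]
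Draw the slopes $w_j(0)$ independently and uniformly from the centered ball of radius $2B$ in $E$, and set $b_j(0)=B$. With probability at least $1-ke^{-\sqrt m}$, every solution of \eqref{eq:twoscale} has $L(\theta(m^2))\le\epsilon_0$ and, if $\mu>0$, also $L(\theta(t))\to0$.
\end{theorem}

The choice $E=\R^d$ is always allowed and uses no information about the teacher beyond $B$. The condition on $m$ then holds for all $m\ge\mathrm{poly}(d,k,1/\pi_0,B/\Delta)^d$. An accurate estimate of the span of the teacher slopes, which is the goal of the spectral method of \citet{ghosh}, reduces the exponent to $k$. In both cases the width is independent of the target accuracy. If $\mu$ is raised to $1$ at time $m^2$, Theorem~\ref{thm:flow} gives the rate $O(1/t)$.

\subsection{Sample Complexity}

At each step SGD draws a fresh pair $(x,y)$ with $y=f^*(x)+\zeta$, where $\E[\zeta\mid x]=0$ and $\E[\zeta^2\mid x]\le\sigma^2$. It finds the smallest active index $J$ and sets
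\[
\theta_J\leftarrow\theta_J-\eta\,(f(x)-y)\,\xi.
\]
We also consider deleting pieces that are rarely active. A \emph{pruning} of $\theta$ is a subset of its pieces that contains every $j$ with $\Prob(J=j)\ge\pi_0/m$ and no $j$ with $\Prob(J=j)<\pi_0/(2m)$. One can be found from cell frequencies on unlabeled data.

\begin{theorem}[Recovery]\label{thm:sgd}
Let $p\in(0,1)$. Let $s$ satisfy $\kappa\ell M\le cp$, and suppose that $\delta(\theta^{(0)})\le cs\sqrt{p/k}$. Fix $0<\epsilon\le s$ and an even integer $T$, and put
\[
\lambda=\ell(\epsilon),\qquad H=\frac{CkM\Lambda^2\lambda^7}{\pi_0^3p^2},\qquad \bar d=C\Big(d+\log\frac{kmT}{\pi_0p}\Big).
\]
Run either GD with $\eta\le1/2$, or SGD with $\eta\bar d\le1/2$ and $T\eta^2\bar d\sigma^2\le cp\epsilon^2$. Each of the following holds with probability at least $1-p$.
\begin{enumerate}
\item If $\eta T\ge H$, then $\delta(\theta^{(t)})\le\epsilon$ for all $T/2\le t\le T$.
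\item If $\eta T\ge(km)^3H$ and $\hat t$ is uniform on $\{T/2,\dots,T-1\}$, then every pruning of $\theta^{(\hat t)}$ is within Hausdorff distance $\epsilon$ of $\{\beta_1,\dots,\beta_k\}$ and has loss at most $C\Lambda\epsilon^2$.
\end{enumerate}
\end{theorem}

For fixed $k,\pi_0,p$, the first part needs $T=\widetilde O(Md+M^2d\sigma^2/\epsilon^2)$ samples. Without noise, both parts depend on $1/\epsilon$ only polylogarithmically.

\section{Exact Parameterization vs.\ Over-Parameterization}\label{sec:over}

When $m=k$ and the student is near the teacher, every student cell has substantial mass and nearly coincides with a teacher cell. The problem then resembles $k$ well-conditioned linear regressions. A surplus piece behaves differently. Its cell shrinks as it is corrected, so the force on it weakens.

\begin{claim}\label{claim:slow}
Let $d=1$, $f^*=|x|$, $m\ge3$ and $z_0\ge1$. Start from the pieces $x$, $-x$ and $m-2$ copies of $2x-z_0$, and break ties uniformly at random. There are $c',C'>0$, depending only on $z_0$, such that gradient flow satisfies
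\[
L(\theta(t))\ge\frac{c'm}{t\log^3(t/m)}\qquad\text{for all }t\ge C'm.
\]
The same holds for GD with $\eta\le1/2$, where $t$ is $\eta$ times the number of steps.
\end{claim}

Here $\delta=0$, and the initial loss tends to zero as $z_0$ grows. So Theorem~\ref{thm:flow} is nearly tight, and the pruning in Theorem~\ref{thm:sgd} is needed to make the loss fall quickly. AM avoids this slowdown by solving a least-squares problem on every cell, but that makes it unstable.

\begin{claim}\label{claim:am}
Let $d=2$ and $f^*=|x_1|$. For every $\epsilon>0$ there is a student with six pieces, $\delta=0$ and $L\le\epsilon$, such that replacing each piece by the least-squares affine fit to $f^*$ on its cell gives $L\ge1/\epsilon$.
\end{claim}

\section{Proof Overview: Descent Direction and Potential Function}\label{sec:overview}

Fix an admissible $s$ and any selector $J$. The proofs use an asymmetry of the maximum. A surplus piece can make $R$ large and positive. However, once every teacher piece has a student piece nearby, no other piece can make $R$ very negative.

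\subsection{Gradient Lower Bound (Theorem~\ref{thm:gradient}): A Reweighted Descent Direction}

Let $\beta_{i(j)}$ be a teacher piece nearest to $\theta_j$, and put
\[
u_j=\theta_j-\beta_{i(j)},\qquad \bar r_j=\min\{\max\{r_j,s\},D\},\qquad N=f^*-\ip{\beta_{i(J)}}{\xi}\ge0.
\]
Then $\ip{u_J}{\xi}=R+N$. We move each piece toward its nearest teacher piece, with weight $1/\bar r_j^2$. Define the weighted loss and the cross term by
\[
G_s=\E\left[\chi R^2/\bar r_J^2\right],\qquad \Gamma_s=\E\left[R_-N/\bar r_J^2\right].
\]
Here $\chi$ is the indicator of a set of inputs of probability at least $1-\pi_0/4$. We take $\chi=1$ except when analyzing SGD. With $\chi=1$, the sign of $N$ gives
\begin{equation}\label{eq:corr}
\sum_j\ip{g_j}{u_j/\bar r_j^2}=\E\left[R(R+N)/\bar r_J^2\right]\ge G_s-\Gamma_s.
\end{equation}

\begin{lemma}[Descent Direction]\label{lem:descent}
If $\delta(\theta)\le s$, then $\Gamma_s\le\kappa G_s/4$. Consequently, $\sum_j\ip{g_j}{u_j/\bar r_j^2}\ge L(\theta)/D^2$.
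\end{lemma}

To prove this we bound $G_s$ from below and $\Gamma_s$ from above, both in terms of $\delta$.

\subsection{Local Property I: Small Loss Forces Nearby Pieces}

Let $\mathcal U$ consist of all vectors $\theta_j-\beta_i$ and $\beta_{i'}-\beta_i$. Define
\[
Z=1+\max_{(w,b)\in\mathcal U,\ w\ne0}\frac{|\ip wx|}{\norm w},
\]
so that $|\ip u\xi|\le\norm uZ$ for every $u\in\mathcal U$. For $\mathcal A\subseteq\mathcal U$ write $F_{\mathcal A}=\max_{u\in\mathcal A}\ip u\xi$, with $F_\emptyset=-\infty$. On a teacher cell the residual has this form. The next lemma says that such a maximum is rarely near zero. A union bound would lose a factor of $m$ here.

\begin{lemma}[Anti-Concentration]\label{lem:anti}
We have $\E[Z^2]\le C\Lambda$. If $\mathcal A\subseteq\mathcal U$ has at most $m$ elements, all of norm at least $\rho>0$, then for every $\varepsilon>0$ and $n\in\{0,1\}$,
\[
\E\left[Z^{2n}\,\ind_{|F_{\mathcal A}|\le\varepsilon\rho Z^n}\right]\le C\varepsilon\Lambda^{1+3n/2}.
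\]
\end{lemma}

Applying this on the cell of the worst-approximated teacher piece gives two lower bounds.

\begin{lemma}\label{lem:close}
(a) Every $\theta$ satisfies $L(\theta)\ge c_0\pi_0^3\delta^2/\Lambda^2$.

(b) If $\delta\le s$, then $G_s\ge\dfrac{c\,\pi_0^3}{\Lambda^2\ell^2}\cdot\dfrac{\delta^2}{s^2}$.
\end{lemma}

\subsection{Local Property II: The Cross Term Is Small}

The integrand of $\Gamma_s$ is nonzero only if the residual is negative and the active student piece is assigned to an inactive teacher piece. The first condition forces $|R|\le\delta Z$. The second says that $R$ is a maximum of affine functions of norm at least $\Delta/2$. By Lemma~\ref{lem:anti}, the two hold together with probability of order $\delta/\Delta$.

\begin{lemma}\label{lem:cross}
If $\delta\le s$, then $\Gamma_s\le Ck\Lambda^{5/2}\,\delta^2/(s\Delta)$.
\end{lemma}

\subsection{Proof Sketch of the Convergence Theorems}

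The loss has kinks, so we do not use it to measure the progress of discrete steps. We use the potential whose gradient is our descent direction:
\[
V_s(\theta)=\sum_j\phi_s(r_j),\qquad \phi_s(r)=\int_0^r\frac{v\,dv}{\min\{\max\{v,s\},D\}^2}.
\]

\begin{lemma}[Potential]\label{lem:potential}
We have $0\le V_s(\theta)\le\ell(s)M(\theta)$, and $V_{s'}\le V_s+m\log(s/s')$ for $0<s'\le s$. For every $h=(h_1,\dots,h_m)$,
\[
V_s(\theta+h)\le V_s(\theta)+\sum_j\frac{2\ip{h_j}{u_j}+\norm{h_j}^2}{2\bar r_j^2}.
\]
\end{lemma}

Thus $V_s$ decreases as long as $\delta\le s$. Along gradient flow this condition persists because the loss is monotone. For GD and SGD we follow one student piece near each teacher piece, which we call its \emph{anchor}. Apart from noise, only the cross term can push an anchor away. By Lemma~\ref{lem:descent}, the total push is at most $\kappa$ times the decrease of $V_s$. We make this precise with a stopped supermartingale, as \citet{tan} did for phase retrieval.

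The weights $1/\bar r_j^2$ make $V_s$ grow only logarithmically as $s\to0$. So $s$ can be halved repeatedly at polylogarithmic cost, which gives Theorem~\ref{thm:sgd}.

For Theorem~\ref{thm:global}, note that an intercept falls only if its piece exceeds the teacher somewhere. A piece with almost the correct slope therefore never falls far below the teacher, and $R_-$ stays small. The sum of the intercepts decreases at rate $\E[R]$ and cannot fall far, so $\E[R]$ must become small too. The loss is then below the threshold.

\section{Conclusion}

We have shown that gradient methods for max-affine regression tolerate any number of surplus pieces. These pieces create no spurious stationary points once the teacher is covered. They can slow the loss to a rate of about $m/t$, while the teacher pieces are still recovered quickly.

Our results assume Gaussian inputs and use the population loss or fresh samples. The discrete-time theorems need a radius of order $1/m$, and the global theorem needs a large width and unequal learning rates. We do not know whether the last two requirements can be removed, or whether the radius can be made independent of $m$.

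\appendix

\section{Gradients and Gradient Flows}\label{app:calculus}

\begin{lemma}\label{lem:calculus}
The set $\mathcal G(\theta)$ contains the Clarke subdifferential of $L$. For every $\mu\in[0,1]$ and every initial point, \eqref{eq:twoscale} has a solution on $[0,\infty)$. Every solution satisfies, for almost every $t$,
\begin{equation}\label{eq:energy}
\frac{d}{dt}L(\theta(t))=-\sum_j\left(\mu\norm{g_j^w}^2+(g_j^b)^2\right).
\end{equation}
\end{lemma}

\begin{proof}
A selector enters $g$ only through the functions $\alpha_j(x)=\Prob(J=j\mid x)$. Hence $\mathcal G(\theta)$ is nonempty and convex, and its elements grow at most linearly in $\theta$.

Suppose that $\theta^n\to\theta$, and pass to a subsequence along which the corresponding $\alpha^n$ converge weak-$*$ in $L^\infty$ to some $\alpha$. If piece $j$ is inactive at $x$ for $\theta$, it is inactive there for $\theta^n$ once $n$ is large. So $\alpha$ defines a selector for $\theta$. Also $R^n\xi\to R\xi$ in $L^1$. Thus $\mathcal G$ has a closed graph.

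Outside the null set where two pieces coincide, dominated convergence shows that $L$ is differentiable and $\mathcal G=\{\nabla L\}$. The Clarke subdifferential is the convex hull of limits of these gradients, so it lies in $\mathcal G$. An upper semicontinuous differential inclusion with nonempty compact convex values and linear growth has global solutions \citep[Chapter 2]{aubin}.

For almost every $t$, the curve is differentiable and $\theta_j(t)=\theta_{j'}(t)$ implies $\dot\theta_j(t)=\dot\theta_{j'}(t)$. At such a time, for almost every $x$, all active pieces are equal and have equal velocities. So $\frac d{dt}f=\ip{\dot\theta_J}{\xi}$ for every selector. Dominated convergence gives $\frac d{dt}L=\sum_j\ip{g_j}{\dot\theta_j}$, which is \eqref{eq:energy}.
\end{proof}

\section{Proof of the Gradient Lower Bound (Theorem~\ref{thm:gradient})}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
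By Lemma~\ref{lem:close}(a), $L\le\epsilon_0$ implies $\delta\le s$. The vector $u_j/\bar r_j^2$ has norm at most $1/s$ if $r_j\le D$, and norm $r_j/D^2$ otherwise. The bound follows from Lemma~\ref{lem:descent}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Lemmas~\ref{lem:close}(b) and~\ref{lem:cross} give
\[
\Gamma_s\le\frac{Ck\Lambda^{9/2}\ell^2s}{\pi_0^3\Delta}\,G_s\le\frac\kappa4G_s
\]
once $C_0$ is large enough. Take $\chi=1$. Since $\kappa\le1$ and $\bar r_J\le D$, the right side of \eqref{eq:corr} is at least $\frac34G_s\ge\frac32L/D^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:anti}}

The Gaussian surface area of a polyhedron is the integral of the standard Gaussian density over its boundary. We use two known bounds. It is at most $\sqrt{2\log m}+2$ for an intersection of at most $m$ halfspaces, by a theorem of Nazarov presented in \citet{kos}. It is at most $4d^{1/4}$ for every convex set in $\R^d$ \citep{ball}. The smaller bound is at most $C\sqrt\Lambda$.

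Let $F$ be a maximum of at most $m$ affine functions whose slopes have norm at least $a>0$. Its sublevel sets are such polyhedra, and $\norm{\nabla F}\ge a$ almost everywhere. The same is true of its translates. The coarea formula therefore gives
\begin{equation}\label{eq:shell}
\Prob(|F(x+v)|\le h)\le C\sqrt\Lambda\,h/a\qquad\text{for all }v\in\R^d,\ h>0.
\end{equation}

\paragraph{Step 1: tails of $Z$ on a thin set.}
There is a set $\mathcal V$ of at most $e^{2\Lambda}$ unit vectors with $Z-1\le2\max_{v\in\mathcal V}\ip vx$. Indeed, we may take either the at most $4m^2$ signed directions in the definition of $Z$, or a $1/2$-net of the sphere of size at most $5^d$.

Suppose that a set $S$ satisfies $\Prob(x+v\in S)\le\omega$ for all $v\in\R^d$. For a unit vector $v$ and $h\ge0$,
\[
\Prob(x\in S,\ \ip vx\ge h)\le e^{-h^2}\,\E[e^{h\ip vx}\ind_{x\in S}]=e^{-h^2/2}\,\Prob(x+hv\in S)\le\omega e^{-h^2/2}.
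\]
A union bound over $\mathcal V$ gives, for $z\ge1$,
\begin{equation}\label{eq:tilt}
\Prob(x\in S,\ Z\ge z)\le\omega\,\psi(z),\qquad \psi(z)=\min\{1,e^{2\Lambda-(z-1)^2/8}\}.
\end{equation}
Taking $S=\R^d$ proves $\E[Z^2]\le C\Lambda$.

\paragraph{Step 2: summing over the size of $Z$.}
For $z\in\{1,2,4,\dots\}$ consider the event
\[
\mathcal E_z=\{z\le Z<2z,\ |F_{\mathcal A}|\le\varepsilon\rho Z^n\}.
\]
We claim that $\Prob(\mathcal E_z)\le C\varepsilon z^{n+1}\sqrt\Lambda\,\psi(z)$. If $\varepsilon(2z)^n>1/2$, this follows from \eqref{eq:tilt} with $S=\R^d$.

Otherwise, on $\mathcal E_z$ a maximizer $u=(w,b)\in\mathcal A$ has $|\ip u\xi|\le\norm u/2$. Hence
\[
\norm u\le\norm w+|b|\le\norm wZ+\norm u/2,
\]
and so $\norm w\ge\rho/(4z)$. Let $\mathcal A_z$ consist of the elements of $\mathcal A$ whose slopes have at least this norm. Then $\mathcal E_z$ is contained in $S=\{|F_{\mathcal A_z}|\le\varepsilon\rho(2z)^n\}$. The claim follows from \eqref{eq:shell} and \eqref{eq:tilt}.

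The expectation in the lemma is now at most
\[
\sum_z(2z)^{2n}\,\Prob(\mathcal E_z)\le C\varepsilon\sqrt\Lambda\sum_zz^{3n+1}\psi(z)\le C\varepsilon\Lambda^{1+3n/2}.
\]
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:close}}

We may assume that $\delta>0$. Choose $i$ attaining the maximum in the definition of $\delta$, and let $\mathcal A=\{\theta_j-\beta_i:j\in[m]\}$. All these vectors have norm at least $\delta$, and $R=F_{\mathcal A}$ on $\{I=i\}$.

For (a), apply Lemma~\ref{lem:anti} with $n=0$ and $\varepsilon=c\pi_0/\Lambda$. It gives $\Prob(|F_{\mathcal A}|\le\varepsilon\delta)\le\pi_0/2$. Hence $2L\ge(\pi_0/2)\varepsilon^2\delta^2$.

For (b), let $K=\lceil\log_2(D/s)\rceil$. Put $\rho_0=\delta$, $\rho_l=2^{l-1}s$ for $1\le l\le K+1$, and $\rho_{K+2}=\infty$. Partition $\mathcal A$ into the $K+2\le3\ell$ classes
\[
\mathcal A_l=\{u\in\mathcal A:\rho_l\le\norm u<\rho_{l+1}\},\qquad 0\le l\le K+1.
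\]
Suppose that $\theta_j-\beta_i\in\mathcal A_l$. Since $r_j\le\norm{\theta_j-\beta_i}$ and $\rho_{K+1}\ge D$, we have $\bar r_j=s$ if $l=0$ and $\bar r_j\le2\rho_l$ otherwise. In both cases $\rho_l/\bar r_j\ge\delta/(2s)$.

Apply Lemma~\ref{lem:anti} to each class with $n=0$ and $\varepsilon=c\pi_0/(\Lambda\ell)$. Outside an event of probability $\pi_0/4$, we have $|F_{\mathcal A_l}|>\varepsilon\rho_l$ for all $l$. On $\{I=i\}$, the residual equals $F_{\mathcal A_l}$ for the class containing $\theta_J-\beta_i$. So, with probability at least $\pi_0/2$, both $\chi=1$ and $|R|/\bar r_J\ge\varepsilon\delta/(2s)$. This proves (b). \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cross}}

Some student piece lies within $\delta$ of $\beta_I$, so $R\ge-\delta Z$. On $\{R<0\}$ we have the two bounds
\[
N=\ip{u_J}{\xi}-R\le(r_J+\delta)Z,\qquad N=\ip{\beta_I-\beta_{i(J)}}{\xi}\le DZ.
\]
Since $\delta\le s$, they give $N\le2\bar r_JZ$. The integrand of $\Gamma_s$ is therefore at most $2\delta Z^2/s$. It vanishes unless $R<0$ and $i(J)\ne I$.

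For $i\in[k]$ let $\mathcal A^i=\{\theta_j-\beta_i:i(j)\ne i\}$. By the triangle inequality, these vectors have norm at least $\Delta/2$. On $\{I=i,\ i(J)\ne i\}$ we have $R=F_{\mathcal A^i}$. Lemma~\ref{lem:anti} with $n=1$, $\rho=\Delta/2$ and $\varepsilon=2\delta/\Delta$ gives
\[
\Gamma_s\le\frac{2\delta}{s}\sum_{i=1}^k\E\left[Z^2\,\ind_{|F_{\mathcal A^i}|\le\delta Z}\right]\le\frac{Ck\Lambda^{5/2}\delta^2}{s\Delta}.
\]
\hfill$\square$

\section{Proof of Local Convergence (Theorems~\ref{thm:flow} and~\ref{thm:gd})}

\subsection{Proof of Lemma~\ref{lem:potential}}

Splitting the integral at $s$ and $D$ gives $\phi_s(r)\le\frac12+\log(D/s)+r^2/(2D^2)$, so $V_s\le\ell M$. The integrand of $\phi_{s'}$ minus that of $\phi_s$ is nonnegative, is supported in $[0,s]$, and has integral $\log(s/s')$. This proves the second bound.

As a function of $r^2$, $\phi_s$ is increasing and concave, with derivative $1/(2\bar r_j^2)$ at $r_j^2$. The distance from $\theta_j+h_j$ to the nearest teacher piece is at most $\norm{u_j+h_j}$. The last bound is the tangent-line inequality. \hfill$\square$

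\subsection{Proof of Theorem~\ref{thm:flow}}

By \eqref{eq:energy}, the loss is nonincreasing. Lemma~\ref{lem:close}(a) then gives $\delta(\theta(t))\le s$ for all $t$. The function $V_s(\theta(t))$ is locally absolutely continuous. By Lemmas~\ref{lem:potential} and~\ref{lem:descent}, for almost every $t$,
\[
\frac d{dt}V_s(\theta(t))\le-\sum_j\ip{g_j}{u_j/\bar r_j^2}\le-\frac{L(\theta(t))}{D^2}.
\]
Hence $tL(\theta(t))\le\int_0^tL(\theta(v))\,dv\le D^2V_s(\theta(0))\le\ell MD^2$. \hfill$\square$

\subsection{Stability of the Anchors}

We treat two algorithms together. The first is GD with $\eta\le1/2$, for which we set $\chi=1$ and $\nu=0$. The second is \emph{truncated SGD} with $\eta\bar d\le1/2$, which skips the update when $\norm\xi^2>\bar d$. For it we set $\chi=\ind_{\norm\xi^2\le\bar d}$ and $\nu=\eta^2\bar d\sigma^2$. With $\bar d$ as in Theorem~\ref{thm:sgd}, the chi-square tail bound gives
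\begin{equation}\label{eq:chi}
\Prob(\chi=0)\le\frac{\pi_0p}{8kmT}.
\end{equation}

\begin{lemma}\label{lem:anchor}
Let $s$ be admissible. Choose anchors $j_1,\dots,j_k$, and put
\[
A_t=s^{-2}\sum_{i=1}^k\norm{\theta^{(t)}_{j_i}-\beta_i}^2,\qquad \tau=\inf\{t\ge0:A_t>1\}.
\]
For either algorithm,
\begin{equation}\label{eq:exit}
\Prob(\tau\le T)\le A_0+\kappa V_s(\theta^{(0)})+2T\nu/s^2.
\end{equation}
Moreover, every stopping time $\tau'\le\min\{\tau,T\}$ satisfies
\begin{equation}\label{eq:budget}
\E\Big[V_s(\theta^{(\tau')})+\frac\eta2\sum_{t<\tau'}G_s(\theta^{(t)})\Big]\le V_s(\theta^{(0)})+T\nu/s^2.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the past at a time $t<\tau$, and let $h=\theta^{(t+1)}-\theta^{(t)}$. For both algorithms,
\[
\E\ip{h_j}{u_j}=-\eta\,\E[\chi R(R+N)\ind_{J=j}],\qquad
\E\norm{h_j}^2\le\frac\eta2\E[\chi R^2\ind_{J=j}]+\nu\,\Prob(J=j).
\]
For GD, the second bound follows from $\norm{g_j}^2\le\E[R^2\ind_{J=j}]$, which is Cauchy--Schwarz with $\E[\xi\xi^\top]=I_{d+1}$. For truncated SGD, it follows from $h_j=-\eta\chi(R-\zeta)\xi\,\ind_{J=j}$. Since $N\ge0$,
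\begin{equation}\label{eq:step}
\E\left[2\ip{h_j}{u_j}+\norm{h_j}^2\right]\le-\frac{3\eta}2\E[\chi R^2\ind_{J=j}]+2\eta\,\E[R_-N\ind_{J=j}]+\nu\,\Prob(J=j).
\end{equation}

Each anchor is within $s\le\Delta/4$ of its teacher piece. So the anchors are distinct, $i(j_i)=i$, $\bar r_{j_i}=s$ and $\delta\le s$. Combining \eqref{eq:step} with Lemmas~\ref{lem:potential} and~\ref{lem:descent} gives
\begin{align*}
\E[V_s(\theta^{(t+1)})]-V_s(\theta^{(t)})&\le-\tfrac34\eta G_s+\eta\Gamma_s+\nu/s^2\le-\tfrac12\eta G_s+\nu/s^2,\\
\E[A_{t+1}]-A_t&\le2\eta\Gamma_s+\nu/s^2\le\tfrac12\kappa\eta G_s+\nu/s^2.
\end{align*}
Summing the first line up to $\tau'$ proves \eqref{eq:budget}. The two lines together show that $A_t+\kappa V_s(\theta^{(t)})$ has conditional drift at most $2\nu/s^2$ before $\tau$. This process is nonnegative and exceeds $1$ at time $\tau$. Optional stopping at $\min\{\tau,T\}$ proves \eqref{eq:exit}.
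\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}

Take the nearest student pieces as anchors, so that $A_0\le1/4$. For every $T$, the right side of \eqref{eq:exit} is at most $3/4$. Since GD is deterministic, $\tau=\infty$. Now \eqref{eq:budget} and $G_s\ge2L/D^2$ give the bound on the sum of the losses. Lemma~\ref{lem:close}(a) gives $\delta(\theta^{(t)})\to0$. \hfill$\square$

\section{Random Initialization (Theorem~\ref{thm:global})}

Let $T=m^2$ and $z=\sqrt{2\log T}$. The assumption on $m$ gives $B/m\le\rho\le B$.

\paragraph{Step 1: every teacher slope stays close to a student slope.}
The projection of $w_i^*$ onto $E$ has norm at most $B$. Each $w_j(0)$ lies within $\rho$ of it with probability $(\rho/2B)^{d_0}=m^{-1/2}$. So, with probability at least $1-ke^{-\sqrt m}$, there are indices $j_i$ with $\norm{w_{j_i}(0)-w_i^*}\le2\rho$ for all $i$. Assume this event.

Initially $|R|\le4BZ$, so $L(\theta(0))\le CB^2\log m$. By \eqref{eq:energy} and Cauchy--Schwarz, for $t\le T$,
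\[
\norm{w_j(t)-w_j(0)}^2\le\mu TL(\theta(0))\le CB^2m^{-2}\log m\le\rho^2.
\]
Thus, throughout $[0,T]$, we have $\norm{w_{j_i}-w_i^*}\le3\rho$ and $\norm{w_j}\le3B$ for all $i,j$.

\paragraph{Step 2: the intercepts cannot fall far.}
Suppose that $\norm{w_j-w_i^*}\le a$ on $[0,T]$. Whenever $b_j\le b_i^*-az$, the residual on the cell of piece $j$ is at most $\ip{w_j-w_i^*}{x}-az$. At such times,
\[
\dot b_j\ge-\E\big(\ip{w_j-w_i^*}{x}-az\big)_+\ge-ae^{-z^2/2}=-a/T.
\]
Since $b_j(0)=B\ge b_i^*$, it follows that
\begin{equation}\label{eq:barrier}
b_j(t)\ge b_i^*-a(z+1)\qquad\text{for all }t\le T.
\end{equation}

\paragraph{Step 3: the loss reaches the threshold.}
Apply \eqref{eq:barrier} to the pieces $j_i$ with $a=3\rho$. It gives
\[
R_-\le3\rho(z+1)+\max_i|\ip{w_{j_i}-w_i^*}{x}|,
\]
so $\E[R_-]\le C\rho\sqrt{\log m}$ on $[0,T]$. Applying \eqref{eq:barrier} to all pieces with $a=4B$ gives
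\[
\int_0^T\E[R]\,dt=\sum_j\big(b_j(0)-b_j(T)\big)\le CmB\sqrt{\log m}.
\]
So at some time $t\le T$ we have $\E|R|=\E[R]+2\E[R_-]\le C\rho\sqrt{\log m}$.

Put $y=m^{1/(2d_0)}$, and let $C_1$ be the constant in the assumption on $m$. Then
\[
\rho\sqrt{\log m}=\frac{2B\sqrt{2d_0\log y}}{y}\le3B\sqrt{\frac{d_0}{y}}\le\frac{3\epsilon_0^2}{\sqrt{C_1}\,B^3}.
\]
We have $\epsilon_0\le s^2\le B^2$, so $\E|R|\le B$ when $C_1$ is large. The residual is $4B$-Lipschitz in $x$, so Gaussian concentration gives $\E|R|^3\le CB^3$. Therefore
\[
\E[R^2]\le\big(\E|R|\cdot\E|R|^3\big)^{1/2}\le CC_1^{-1/4}\epsilon_0\le\epsilon_0.
\]
Since the loss is nonincreasing, $L(\theta(t))\le\epsilon_0$ for all $t\ge T$.

\paragraph{Step 4: convergence for $\mu>0$.}
By \eqref{eq:energy}, $\|\dot\theta\|^2\le-\frac d{dt}L$. Hence $\norm{\theta(t)-\theta(0)}\le\sqrt{tL(\theta(0))}$. For almost every $t\ge T$, Theorem~\ref{thm:gradient} now gives
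\[
\frac d{dt}L\le-\frac\mu m\Big(\sum_j\norm{g_j}\Big)^2\le-\frac{c'L^2}{t},
\]
where $c'>0$ does not depend on $t$. Since $\int_T^\infty dt/t=\infty$, the loss tends to zero. \hfill$\square$

\section{Sample Complexity (Theorem~\ref{thm:sgd})}

By \eqref{eq:chi}, SGD and truncated SGD agree for $T$ steps with probability at least $1-p/4$. It suffices to analyze GD and truncated SGD with failure probability $3p/4$.

\paragraph{Stages.}
Let $Q=\lceil\log_2(s/\epsilon)\rceil$. For $0\le q\le Q$ put $s_q=2^{-q}s$ and $p_q=p/(20(q+1)^2)$. Then
\[
\epsilon/2<s_Q\le\epsilon,\qquad Q+1\le2\lambda,\qquad \ell(s_q)\le2\lambda,\qquad \kappa(s_q)\le2^{-q}(q+1)^2\kappa(s).
\]
In particular, every $s_q$ is admissible.

Let $t_q$ be the first time at which $\delta(\theta^{(t)})\le s_q\sqrt{p_q/k}$, so that $0=t_0\le t_1\le\cdots$. At time $t_q$, choose the nearest student pieces as anchors. Let $\tau_q$ be their exit time, as in Lemma~\ref{lem:anchor} with radius $s_q$. The initial value of $A$ for this stage is at most $p_q$.

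Let $\mathcal E_q=\{t_q\le\min\{T,\tau_0\}\}$, an event that is determined at time $t_q$. Apply \eqref{eq:budget} with radius $s$ and stopping time $\min\{t_q,T,\tau_0\}$. Together with Lemma~\ref{lem:potential}, this gives
\begin{equation}\label{eq:stageV}
\E\left[\ind_{\mathcal E_q}V_{s_q}(\theta^{(t_q)})\right]\le\ell M+1+mq\le2(q+1)\ell M.
\end{equation}

\paragraph{The anchors do not escape.}
Let $\mathcal F$ be the event that $\mathcal E_q$ holds and $\tau_q\le T$ for some $q\le Q$. Apply \eqref{eq:exit} conditionally at each time $t_q$, and use \eqref{eq:stageV}. The hypotheses on $\kappa\ell M$ and $T\nu$ give
\[
\Prob(\mathcal F)\le\sum_{q=0}^Q\left(p_q+2^{1-q}(q+1)^3\kappa\ell M+\frac{2T\nu}{s_q^2}\right)\le\frac p4.
\]
Outside $\mathcal F$ we have $\tau_0>T$, and so $\tau_q>T$ whenever $t_q\le T$.

\paragraph{The stages are short.}
Define
\[
S_q=\ind_{\mathcal E_q}\sum_{t_q\le t<\min\{\tau_q,T\}}G_{s_q}(\theta^{(t)}).
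\]
By \eqref{eq:budget}, applied conditionally at $t_q$, and by \eqref{eq:stageV}, we have $\E[S_q]\le C\lambda^2M/\eta$.

Outside $\mathcal F$, each $t<\min\{t_Q,T\}$ lies in an interval $[t_q,t_{q+1})$ with $q<Q$. At such a time,
\[
s_{q+1}\sqrt{p_{q+1}/k}<\delta(\theta^{(t)})\le s_q,
\]
so Lemma~\ref{lem:close}(b) gives $G_{s_q}(\theta^{(t)})\ge c\pi_0^3p/(k\Lambda^2\lambda^4)$. Consequently,
\[
\E\left[\ind_{\mathcal F^c}\min\{t_Q,T\}\right]\le\frac{Ck\Lambda^2\lambda^4}{\pi_0^3p}\sum_{q<Q}\E[S_q]\le\frac{CkM\Lambda^2\lambda^7}{\eta\pi_0^3p}.
\]
If $\eta T\ge H$ and the constant in $H$ is large enough, Markov's inequality gives $\Prob(\mathcal F^c,\ t_Q>T/2)\le p/4$. On the event $\mathcal H=\mathcal F^c\cap\{t_Q\le T/2\}$, we have $\delta(\theta^{(t)})\le s_Q\le\epsilon$ for all $T/2\le t\le T$. This proves the first part.

\paragraph{Pruning.}
Put $\omega=\pi_0/(2km)$. Suppose that, at some $\theta$, a pair $(i,j)$ satisfies
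\begin{equation}\label{eq:badpair}
\Prob(I=i,\ J=j)\ge\omega\qquad\text{and}\qquad\norm{\theta_j-\beta_i}>s_Q.
\end{equation}
Let $u=\theta_j-\beta_i$. At radius $s_Q$ we have $\bar r_j\le\norm u$, and $R=\ip u\xi$ on $\{I=i,\ J=j\}$. By Lemma~\ref{lem:anti}, $|\ip u\xi|>c\omega\norm u/\Lambda$ outside an event of probability $\omega/4$. By \eqref{eq:chi}, $\Prob(\chi=0)\le\omega/4$. Hence $G_{s_Q}(\theta)\ge c\omega^3/\Lambda^2$.

On the other hand,
\[
\E\left[\ind_{\mathcal H}\,G_{s_Q}(\theta^{(\hat t)})\right]\le\frac{2\E[S_Q]}{T}\le\frac{C\lambda^2M}{\eta T}.
\]
If $\eta T\ge(km)^3H$, Markov's inequality bounds by $p/4$ the probability that $\mathcal H$ holds and $\theta^{(\hat t)}$ has a pair satisfying \eqref{eq:badpair}.

Suppose there is no such pair. Every retained piece $j$ has $\Prob(I=i,\ J=j)\ge\omega$ for some $i$, so it is within $\epsilon$ of $\beta_i$. Every $i$ has $\Prob(I=i,\ J=j)\ge\pi_0/m$ for some $j$, and this piece is retained and is within $\epsilon$ of $\beta_i$. This is the Hausdorff bound. The pruned student then differs from $f^*$ by at most $\epsilon Z$, so its loss is at most $C\Lambda\epsilon^2$. \hfill$\square$

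\section{Proofs of the Claims in Section~\ref{sec:over}}

\subsection{Proof of Claim~\ref{claim:slow}}

Let $n=m-2$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Write each surplus piece as $x+ax-b$, and put $z=b/a$. Initially $a=1$ and $b=z_0$. As long as $a,b>0$, we have $R=a(x-z)_+$, so the pieces $\pm x$ do not move.

The identities $\E[x(x-z)_+]=\bar\Phi(z)$ and $\E(x-z)_+=\varphi(z)-z\bar\Phi(z)$ give, for the flow,
\[
\dot a=-\frac{a\bar\Phi(z)}n,\qquad \dot b=\frac{a(\varphi(z)-z\bar\Phi(z))}n,\qquad \dot z=\frac{\varphi(z)}n.
\]
For GD with $h=\eta/n$, one step multiplies $a$ by $1-h\bar\Phi(z)$ and increases $z$ by
\[
\frac{h\varphi(z)}{1-h\bar\Phi(z)}\in[h\varphi(z),\,2h\varphi(z)].
\]
Such a step changes $\varphi(z)$ by at most a constant factor. In both cases $a$ stays positive, $b$ increases, and
\[
\frac tn\le\int_{z_0}^{z}\frac{dv}{\varphi(v)}\le\frac{Ct}n.
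\]

For $t\ge C'm$, the first inequality gives $z\ge z_0+1$. The integral over $[z-1/z,z]$ is at least $c/(z\varphi(z))$. The second inequality then gives $\varphi(z)\ge cn/(tz)$, and hence $z^2\le C\log(t/m)$. Finally, $a=b/z\ge1/z$ and $\E(x-z)_+^2\ge c\varphi(z)/z^3$. So
\[
L\ge\frac{c\,\varphi(z)}{z^5}\ge\frac{cn}{tz^6}\ge\frac{c'm}{t\log^3(t/m)}.
\]
\hfill$\square$

\subsection{Proof of Claim~\ref{claim:am}}

For small $h>0$, let $S$ be the triangle with vertices $(\pm h,0)$ and $(0,h^2)$. Write
\[
S=\{x:\ip{v_l}{\xi}\le0,\ l=1,2,3\},\qquad \norm{v_l}=h.
\]
Take the six pieces $x_1$, $-x_1$, $h$ and $h+\ip{v_l}{\xi}$ for $l=1,2,3$. Then $\delta=0$ and $0\le R\le h+h\norm\xi$, so $L=O(h^2)$. The cell of the constant piece is $S$.

Put $x_1=hu$ and $x_2=h^2v$. As $h\to0$, the law of $(u,v)$ given $x\in S$ tends to the uniform law on $\{v\ge0,\ |u|\le1-v\}$. Under this law, $\E[\,|u|\mid v\,]=(1-v)/2$. By symmetry in $x_1$, the least-squares affine fit to $|x_1|$ on $S$ is therefore
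\[
\left(\tfrac12+o(1)\right)h-\left(\tfrac12+o(1)\right)\frac{x_2}h.
\]
After the update, the student is at least this function. For small $h$, its residual is at least $1/(3h)$ on $\{|x_1|\le1,\ x_2\le-1\}$. So the new loss is $\Omega(h^{-2})$. \hfill$\square$

\end{document}
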